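\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\ES{\mathcal{ES}}
\def\RV{\mathcal{RV}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Goodness of fit test for reversible ergodic diffusions in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the score marked empirical process of a nondegenerate diffusion on $\bR^d$ whose observations are ordered by a real index, such as a linear projection. If the diffusion is stationary and reversible and the index has volatility at most one, the supremum of the process has Gaussian tails, with constants that do not depend on the dimension, the drift or the observation time. For every reversible ergodic diffusion and every index of finite energy, the process converges weakly to a time-changed Brownian motion. No mixing rate and no moment of the drift is required. For a bounded diffusion coefficient we obtain an asymptotically distribution free test of a reversible drift, consistent against smooth reversible alternatives with integrable drift difference. Reversibility cannot be dropped: for ergodic planar diffusions the supremum can diverge arbitrarily fast along a sequence of observation times.
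\end{abstract}

\noindent
{\bf Key words:} asymptotically distribution free tests, Dvoretzky--Kiefer--Wolfowitz inequality, Langevin diffusion, marked empirical process, time reversal.

\noindent
{\bf 2020 MSC:} 60F17; 60J60; 62M02.

\section{Introduction}
Consider a diffusion $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$ on $\bR^d$, observed continuously on $[0,T]$, with $\sigma$ known and nondegenerate. To test the hypothesis $S=S_0$ we order the observations by a real function $\varphi$ and cumulate the residuals of $\varphi(X)$:
\begin{equation}\label{V}
V_T(y)=\frac1{\sqrt T}\int_0^T\one_{\{\varphi(X_t)\le y\}}\nabla\varphi(X_t)\cdot(\de X_t-S_0(X_t)\de t).
\end{equation}
For $d=1$ and $\varphi(x)=x$ this is the {\it score marked empirical process} of Negri and Nishiyama (2009), who followed Koul and Stute (1999). They showed that, for bounded $\sigma$, ergodicity alone makes $V_T$ converge to a time-changed Brownian motion. Their proof uses the uniform bound on diffusion local time of Van der Vaart and Van Zanten (2005), who remark that this method is confined to dimension one.

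We show that the result survives in every dimension if one keeps a different property of scalar ergodic diffusions, namely reversibility. Let $\varphi$ be of class $C^2$ with Lebesgue null level sets, and let the null hypothesis hold.
\begin{enumerate}
\item If $X$ is stationary and reversible and $|\sigma^\top\nabla\varphi|\le1$, then
$$
\bP\Big(\sup_y|V_T(y)|>\lambda\Big)\le Ce^{-c\lambda^2}\qquad\text{for all }T,\lambda>0,
$$
with absolute constants, as in the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) for independent data (Theorem \ref{dkw}).
\item If $X$ is reversible with invariant law $\pi$, the Brownian limit holds as soon as its variance $\int|\sigma^\top\nabla\varphi|^2\de\pi$ is finite (Theorem \ref{clt}).
\item Both statements are false for general ergodic diffusions, already for $d=2$ and $\varphi(x)=x_1$ (Theorem \ref{counter}).
\end{enumerate}
The first two apply to every ergodic Langevin equation with a smooth potential, however deep its wells and however heavy the tails of its invariant law.

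For scalar diffusions, distribution free tests were developed further by Kutoyants (2010), Masuda, Negri and Nishiyama (2011) and Kleptsyna and Kutoyants (2014). Concentration inequalities over restricted classes of drifts are due to Aeckerle-Willems and Strauch (2018). In higher dimension, the uniform limit theorems known to us rest on quantitative ergodicity. Rohde and Strauch (2010) treat occupation measures of reversible diffusions under a spectral gap and a bound on the transition density, and Deo (2022) treats periodic diffusions. Brutsche and Rohde (2022) construct a multiscale test for mean reverting drifts and outline its multivariate extension. Tsukuda and Nishiyama (2020) study marked processes in an $L^2$ norm, which does not control the supremum. The inequality of Barlow and Yor (1982) does control a supremum over levels for any continuous semimartingale, but it involves the total variation of the drift, typically of order $T$ rather than $\sqrt T$.

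Our starting point is the forward--backward martingale decomposition of Lyons and Zheng (1988). Naor, Peres, Schramm and Sheffield (2006) used it to obtain dimension free bounds in uniformly smooth Banach spaces, but the martingale inequalities they need fail for the supremum norm. We use it instead to evaluate $V_T$ at random levels determined by a single observation $X_s$. The process is then a forward martingale after time $s$ and a backward martingale before it, up to boundary terms. The main difficulty is to compare two levels attached to different times, because between these times their difference is a martingale in neither direction. We resolve it by constructing an approximation of $V_T(y)$ which is both regular in $y$ and invariant under time reversal. The rank coordinates used for this were suggested by the harmonic coordinates of Deroin, Kleptsyn, Navas and Parwani (2013) for symmetric random walks on groups of homeomorphisms of the line.

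Section \ref{prel} describes the model. The inequality and the limit theorem are proved in Section \ref{limit}. Section \ref{test} constructs the test and Section \ref{cons} proves its consistency. The planar counterexample is in Section \ref{role}.

\section{Preliminaries}\label{prel}
Let $W$ be a $d$-dimensional Wiener process and consider
\begin{equation}\label{eds}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t,
\end{equation}
with $X_0$ independent of $W$. Put $a=\sigma\sigma^\top$, $Lg=\frac12{\rm tr}(a\nabla^2g)+S\cdot\nabla g$ and $\Gamma(g)=|\sigma^\top\nabla g|^2$. We write $\bP_z$ for the law of the solution started at $z$, and $Z_{s,t}=Z_t-Z_s$ for the increments of a process $Z$.

$\ES$. {\em The drift $S$ is Borel and locally bounded, $\sigma$ is continuous with invertible values, and there is no explosion from any starting point.}

We use the following classical consequences of $\ES$ (Stroock and Varadhan, 1979; Krylov, 1980, Chapter 2; Gilbarg and Trudinger, 1983, Chapter 9). The weak solution is unique, strong Feller and irreducible, and it spends no time in a given Lebesgue null set. For bounded Borel $u$, the function $F(z)=\bE_z\int_0^\infty e^{-t}u(X_t)\de t$ belongs to $W^{2,q}_{\rm loc}$ for all $q<\infty$, with local bounds depending on $u$ only through $\sup|u|$. It solves $F-LF=u$, and It\^o's formula applies to it.

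We call $X$ {\em ergodic} if it has an invariant probability $\pi$. In that case, by Doob's theorem, the law of $X_t$ tends to $\pi$ in total variation for every initial law. Moreover $T^{-1}\int_0^Tu(X_t)\de t\to\int u\,\de\pi$ a.s.\ for every locally bounded $u\in L^1(\pi)$.

$\RV$. {\em There is a probability $\pi$ such that, if $X_0\sim\pi$, the processes $(X_t)_{t\le T}$ and $(X_{T-t})_{t\le T}$ have the same law for every $T$.}

This condition implies ergodicity, and for $d=1$ the two are equivalent. Under $\ES$ it holds when $S=(2f)^{-1}\dv(af)$, with $a$ smooth and $f$ a smooth positive probability density. For $\sigma=I$ this is the Langevin drift $S=\frac12\nabla\log f$.

An {\em index} is a function $\varphi\in C^2(\bR^d)$ whose level sets are Lebesgue null. For a locally Lipschitz $g$ let
$$
M_t[g]=\int_0^t\nabla g(X_s)\cdot\sigma(X_s)\de W_s,\qquad N_t[g]=M_t[g]-g(X_t)+g(X_0).
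$$
Given an index, put $Y=\varphi(X)$, $\beta=M[\varphi]$ and
$$
M_t(y)=M_t[\varphi\wedge y]=\int_0^t\one_{\{Y_s\le y\}}\de\beta_s,\qquad N_t(y)=N_t[\varphi\wedge y].
$$
We take versions which are continuous in $(t,y)$ (Revuz and Yor, 1999, proof of Theorem VI.1.7). They are constant in $y$ on each side of the range of $(Y_s)_{s\le t}$. When $S=S_0$ we have $V_T=M_T/\sqrt T$.

Assume $\RV$ and $X_0\sim\pi$. Let a hat indicate that a functional is computed from the path $\hat X_t=X_{1-t}$. The Lyons--Zheng decomposition says that
\begin{equation}\label{LZ}
N_{s,t}[g]=\hat N_{1-t,1-s}[g],\qquad 0\le s\le t\le1.
\end{equation}
Indeed, for smooth $g$ both sides equal $-\int_s^tLg(X_u)\de u$, and the general case follows by mollification. By continuity, \eqref{LZ} holds a.s.\ for all the functions $g=\varphi\wedge y$ simultaneously.

\section{A limit theorem}\label{limit}
In what follows $c$ and $C$ are positive absolute constants, and $C_p$ depends only on $p$. Their values may change from line to line.

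\begin{theorem}\label{dkw}
Assume $\ES$ and $\RV$, let $X_0\sim\pi$, and let $\varphi$ be an index with $\Gamma(\varphi)\le1$. Then for all $T,\lambda>0$,
$$
\bP\Big(\sup_{t\le T}\sup_{y\in\bR}|M_t(y)|>\lambda\sqrt T\Big)\le Ce^{-c\lambda^2}.
$$
\end{theorem}

Replacing $X_t$ by $X_{Tt}$ and $\varphi$ by $\varphi/\sqrt T$ preserves the hypotheses. We therefore take $T=1$, and we keep these hypotheses in the five lemmas below. From \eqref{LZ} with $g=\varphi$,
\begin{equation}\label{Y}
2Y_{s,t}=\beta_{s,t}-\hat\beta_{1-t,1-s}.
\end{equation}
We say that a random level $y$ is {\em anchored at} the nonrandom time $s\in[0,1]$ if it is a Borel function of $X_s$.

\begin{lemma}\label{one}
If $y$ is anchored, then $\|N_{t,t'}(y)\|_p\le C\sqrt{p(t'-t)}$ for $0\le t\le t'\le1$ and $p\ge2$.
\end{lemma}
\begin{proof}
Let $y$ be anchored at $s$. If $s\le t$, then $M_{t,t'}(y)$ is a stochastic integral with quadratic variation at most $t'-t$. It differs from $N_{t,t'}(y)$ by at most $|Y_{t,t'}|$, and the bound follows from \eqref{Y}. If $t'\le s$, use \eqref{LZ} and apply the first case to $\hat X$. In general, split the interval at $s$.
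\end{proof}

Next we introduce rank coordinates:
$$
F(z,y)=\bE_z\int_0^\infty e^{-t}\one_{\{Y_t\le y\}}\de t,\qquad U_t(y)=F(X_t,y),\qquad R_t=F(X_t,Y_t).
$$
Each $F(z,\cdot)$ is a continuous distribution function. The functions $F(\cdot,y)$ are $C^1$, with gradients locally bounded uniformly in $y$. By It\^o's formula, $U(y)$ is the sum of $U_0(y)$, of $M[F(\cdot,y)]$, and of a process with derivative in $[-1,1]$. Its martingale part is thus bounded by $2$ on $[0,1]$. For all $z$ and $y$, all $p\ge 2$, and all nonrandom nonoverlapping intervals $[s_k,s_k']\subset[0,1]$, the Burkholder--Davis--Gundy inequalities give
\begin{equation}\label{energy}
\Big\|\int_0^1\Gamma(F(\cdot,y))(X_t)\de t\Big\|_{L^p(\bP_z)}+\Big\|\sum_kU_{s_k,s_k'}(y)^2\Big\|_{L^p(\bP_z)}\le C_p.
\end{equation}
By the Markov property we also have, for $y\le y'$ and $t\le1$,
\begin{equation}\label{excessive}
\bE_z[U_t(y')-U_t(y)]\le e\,(F(z,y')-F(z,y)).
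\end{equation}

\begin{lemma}\label{occ}
For $0<h<1$ there is an event $\Omega_h$, of probability at least $1-C\sqrt h$, on which
$$
\int_0^1\one_{\{|R_t-U_t(y)|\le2h\}}\de t\le h^{1/4}\qquad\text{for all }y\in\bR.
$$
\end{lemma}
\begin{proof}
Let $Q=\int_0^1\int_0^1\one_{\{|R_t-U_t(Y_s)|\le2h\}}\de s\,\de t$. By stationarity and reversibility, $(X_t,X_s)$ has the law of $(X_0,X_{|t-s|})$. Hence
$$
\bE Q\le2e\,\bE\int_\bR\one_{\{|R_0-F(X_0,w)|\le2h\}}F(X_0,\de w)\le8eh.
$$
Given $y$, split $A=\{t\in[0,1]:|R_t-U_t(y)|\le2h\}$ into $A^+$, where $Y_t\ge y$, and $A^-$, where $Y_t<y$. Let $s$ and $t$ lie in the same part. After exchanging them if necessary, $Y_s$ lies between $y$ and $Y_t$, so $|R_t-U_t(Y_s)|\le2h$ by monotonicity. Thus $|A^\pm|^2\le2Q$ and $|A|^2\le8Q$. Take $\Omega_h=\{8Q\le\sqrt h\}$.
\end{proof}

We now construct the approximation. Fix a {\em scale} $h\in\{\frac12,\frac14,\dots\}$ and put
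$$
\tau=h^{12},\qquad\eta=h^{13},\qquad\varepsilon=h^{18},\qquad K=1/\tau,\qquad t_k=k\tau .
$$
The intervals $I_i=[i\eta,(i+1)\eta)$, $i\in\mathbb Z$, are called {\em cells}. For $j=0,\dots,1/h$ let $w_j(u)=(1-|u/h-j|)^+$; these functions sum to one on $[0,1]$. Choose $C^1$ functions $\psi_j:\bR\to[0,1]$, equal to $1$ on $(-\infty,jh]$ and to $0$ on $[(j+1)h,\infty)$, with $|\psi_j'|\le2/h$.

The function $\kappa(u,r)=\sum_jw_j(u)\psi_j(r)$ maps $[0,1]^2$ into $[0,1]$ and is $1/h$-Lipschitz in $u$. It equals $1$ for $r\le u-h$ and $0$ for $r\ge u+2h$. Since $F(X_t,\cdot)$ is nondecreasing,
\begin{equation}\label{kappa}
\big|\one_{\{Y_t\le y\}}-\kappa(U_t(y),R_t)\big|\le\one_{\{|R_t-U_t(y)|\le2h\}}.
\end{equation}

Only gradients can be used in \eqref{LZ}, so we define
$$
G_{ij}(z)=\int_{I_i}\one_{\{x<\varphi(z)\}}\psi_j(F(z,x))\,\de x .
$$
This function is locally Lipschitz and $0\le G_{ij}\le\eta$. Almost everywhere,
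$$
\nabla G_{ij}(z)=\one_{I_i}(\varphi(z))\,\psi_j\big(F(z,\varphi(z))\big)\nabla\varphi(z)+e_{ij}(z),
$$
where $e_{ij}(z)=\int_{I_i}\one_{\{x<\varphi(z)\}}\psi_j'(F(z,x))\nabla_zF(z,x)\,\de x$. By Minkowski's inequality and \eqref{energy},
\begin{equation}\label{err}
\Big\|\Big(\int_0^1|\sigma^\top e_{ij}|^2(X_t)\de t\Big)^{1/2}\Big\|_{L^p(\bP_z)}\le C_p\,\eta/h .
\end{equation}
Consequently, for all $z,i,j$ and $0\le t\le t'\le 1$ with $t'-t\le\tau$,
\begin{equation}\label{block}
\|M_{t,t'}[G_{ij}]\|_{L^p(\bP_z)}+\|N_{t,t'}[G_{ij}]\|_{L^p(\bP_z)}\le C_p\sqrt\tau .
\end{equation}

Write $\xi_k^{ij}=M_{t_k,t_{k+1}}[G_{ij}]$ and $\zeta_k^{ij}=N_{t_k,t_{k+1}}[G_{ij}]$, so that $|\xi_k^{ij}-\zeta_k^{ij}|\le\eta$. For $y\in I_i$ and $0\le k<K$ set
\begin{align*}
D_k(y)&=N_{t_k,t_{k+1}}(y)-N_{t_k,t_{k+1}}(i\eta),\\
d_k(y)&=\sum_j\big(w_j(U_{t_{k+1}}(y))-w_j(U_{t_k}(y))\big)\xi_k^{ij},\qquad b(z,y)=\bE_z\,d_0(y),\\
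H_k(y)&=\sum_j\frac{w_j(U_{t_k}(y))+w_j(U_{t_{k+1}}(y))}2\,\zeta_k^{ij}-\frac{b(X_{t_k},y)+b(X_{t_{k+1}},y)}4 .
\end{align*}
By \eqref{block}, $|b|\le C\sqrt\tau/h\le Ch$. We shall approximate $\sum_kD_k$ by $\sum_kH_k$. The first important property of these variables is symmetry: by \eqref{LZ}, almost surely
\begin{equation}\label{sym}
D_k(y)=\hat D_{K-1-k}(y),\qquad H_k(y)=\hat H_{K-1-k}(y)\qquad\text{for all }k,y.
\end{equation}

The second is regularity in $y$. Call $y$ and $y'$ {\em $m$-close at scale $h$} if they lie in the same cell and $|U_{t_k}(y)-U_{t_k}(y')|\le m\varepsilon$ for $k=0,\dots,K$. Since $\bE_z\xi_0^{ij}=0$, the Cauchy--Schwarz inequality, \eqref{excessive} and \eqref{block} give, for $y,y'\in I_i$,
$$
|b(z,y)-b(z,y')|\le Ch^{-2}\sqrt\tau\,|F(z,y)-F(z,y')|^{1/2}.
$$
So if $y,y'\in I_i$ are $3$-close and $\max_{k,j}|\zeta_k^{ij}|\le1$, then
\begin{equation}\label{reg}
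\sum_{k<K}|H_k(y)-H_k(y')|\le CKh^{-2}\big(\varepsilon+\sqrt{\tau\varepsilon}\big)\le Ch .
\end{equation}

\begin{lemma}\label{forward}
For all $z\in\bR^d$, $y\in\bR$ and $n\le K$,
$$
\bP_z\Big(\Big|\sum_{k<n}(D_k(y)-H_k(y))\Big|>2h^{1/16},\ \int_0^{t_n}\one_{\{|R_t-U_t(y)|\le2h\}}\de t\le h^{1/4}\Big)\le Ch^{32}.
$$
\end{lemma}
\begin{proof}
Let $y\in I_i$. We omit $y$ from the notation, and write $\approx$ for equality up to a term whose $L^{64}(\bP_z)$ norm is at most $Ch$. Put
$$
J=\int_0^{t_n}\one_{I_i}(Y_t)\big(\one_{\{Y_t\le y\}}-\kappa(U_t,R_t)\big)\de\beta_t .
$$
Then
\begin{align*}
\sum_{k<n}D_k-J&\approx\int_0^{t_n}\one_{I_i}(Y_t)\kappa(U_t,R_t)\de\beta_t\\
&\approx\sum_{k<n}\int_{t_k}^{t_{k+1}}\one_{I_i}(Y_t)\kappa(U_{t_k},R_t)\de\beta_t
\approx\sum_{k<n}\sum_jw_j(U_{t_k})\xi_k^{ij}.
\end{align*}
The first error is a boundary term of modulus at most $\eta$. The second is a stochastic integral with quadratic variation at most $h^{-2}\int_0^\tau\sum_k(U_{t_k+u}-U_{t_k})^2\de u$, so its norm is at most $C\sqrt\tau/h$ by \eqref{energy}. The third has norm at most $C\eta/h^2$ by \eqref{err}.

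In $\sum_kH_k$, replacing $\zeta$ by $\xi$ costs at most $K\eta=h$. Since $|b|\le Ch$,
$$
\sum_{k<n}H_k\approx\sum_{k<n}\sum_jw_j(U_{t_k})\xi_k^{ij}+\frac12\sum_{k<n}\big(d_k-b(X_{t_k})\big).
$$
Here $b(X_{t_k})$ is the conditional expectation of $d_k$ given the past $\mathcal F_{t_k}$, so the last sum is a martingale. Burkholder's inequality and the dual Doob inequality $\|\sum_k\bE[d_k^2\mid\mathcal F_{t_k}]\|_q\le q\|\sum_kd_k^2\|_q$ bound its norm by
\begin{align*}
C\Big\|\Big(\sum_kd_k^2\Big)^{1/2}\Big\|_{64}
&\le\frac Ch\Big\|\Big(\sum_kU_{t_k,t_{k+1}}^2\Big)^{1/2}\Big\|_{128}\Big\|\max_k\sum_j|\xi_k^{ij}|\Big\|_{128}\\
&\le Ch^{-2}K^{1/128}\sqrt\tau\le Ch .
\end{align*}
Thus $\sum_{k<n}(D_k-H_k)\approx J$. By Markov's inequality the difference exceeds $h^{1/2}$ with probability at most $Ch^{32}$.

By \eqref{kappa}, the quadratic variation of $J$ is bounded by the integral in the statement. The probability that it is at most $h^{1/4}$ while $|J|>h^{1/16}$ is at most $2\exp(-h^{-1/8}/2)\le Ch^{32}$.
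\end{proof}

\begin{lemma}\label{anch}
Let $y$ be anchored, and let $I_i$ be its cell. On $\Omega_h$, outside an event of probability at most $Ch^{32}$, we have $\max_{k,j}|\zeta_k^{ij}|\le h$ and
$$
\Big|N_1(y)-N_1(i\eta)-\sum_{k<K}H_k(y)\Big|\le Ch^{1/16}.
$$
\end{lemma}
\begin{proof}
Let $y$ be anchored at $s\in[t_m,t_{m+1}]$. The integer $i$ is a function of $X_s$. Splitting at $s$ as in Lemma \ref{one}, and using \eqref{block} with the Markov property, we get $\|\zeta_k^{ij}\|_{64}\le C\sqrt\tau$. Lemma \ref{one} gives $\|D_m(y)\|_{64}\le C\sqrt\tau$. These $Ch^{-13}$ variables are therefore all at most $h$ in modulus, except with probability $Ch^{32}$. In that case $|D_m(y)-H_m(y)|\le Ch$.

The level $y$ is known at time $t_{m+1}$. The Markov property at that time and Lemma \ref{forward} show that, on $\Omega_h$ and except with probability $Ch^{32}$,
$$
\Big|\sum_{k>m}(D_k(y)-H_k(y))\Big|\le2h^{1/16}.
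$$
By \eqref{sym}, the sum over $k<m$ is a sum of the same kind for $\hat X$, starting at time $1-t_m$. As $y$ is a function of $\hat X_{1-s}$ and $1-s\le1-t_m$, it obeys the same bound.
\end{proof}

The {\em net} $\mathcal Y_h$ consists of the following anchored levels:
\begin{itemize}
\item the smallest solution $y$ of $F(X_{t_k},y)=l\varepsilon$, for $0\le k\le K$ and integers $0<l<1/\varepsilon$;
\item the points $\eta(\lfloor Y_0/\eta\rfloor+l)$, for integers $|l|\le2/(h\eta)$.
\end{itemize}
It has at most $Ch^{-30}$ elements. For $|y-Y_0|\le1/h$ let $y_h$ be its largest element not exceeding $y$. Then $y_h$ and $y$ are $1$-close at scale $h$, since otherwise the net would have a point in $(y_h,y]$.

\begin{lemma}\label{equi}
With probability at least $1-C\sqrt h$ we have $\sup_{t\le1}|Y_t-Y_0|\le1/h$ and
$$
|N_1(y)-N_1(y')|\le Ch^{1/16}
$$
for all real $y,y'$ which are $1$-close at scale $h$.
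\end{lemma}
\begin{proof}
The first bound fails with probability at most $Ch$, by \eqref{Y}. Apply Lemma \ref{anch}, at scale $h$, to every element of $\mathcal Y_h\cup\mathcal Y_{h/2}$. With Lemma \ref{occ} and \eqref{reg} this shows that, except with probability $C\sqrt h+Ch^2$,
\begin{equation}\label{link}
|N_1(x)-N_1(x')|\le Ch^{1/16}
\end{equation}
whenever $x,x'\in\mathcal Y_h\cup\mathcal Y_{h/2}$ are $3$-close at scale $h$. Summing the exceptional probabilities, we may assume the same at all the scales $h'\le h$.

Since $N_1$ is constant on each side of the range of $Y$, it is enough to consider $y$ and $y'$ in this range. For $h'\le h$, the points $y_{h'}$ and $y_{h'/2}$ are both $1$-close to $y$ at scale $h'$. Also $y_{h'}\to y$ as $h'\to0$. By \eqref{link} and the continuity of $N_1$,
$$
|N_1(y)-N_1(y_h)|\le C\sum_{h'\le h}(h')^{1/16}\le Ch^{1/16},
$$
and likewise for $y'$. Finally $y_h$ and $y_h'$ are $3$-close, so \eqref{link} applies to them.
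\end{proof}

\begin{proof}[Proof of Theorem \ref{dkw}]
On the event of Lemma \ref{equi}, $\sup_y|N_1(y)|\le\max_{y\in\mathcal Y_h}|N_1(y)|+C$. Lemma \ref{one} then gives
$$
\bP\Big(\sup_y|N_1(y)|>\lambda+C\Big)\le C\sqrt h+Ch^{-30}e^{-c\lambda^2}.
$$
Choosing $h$ within a factor $2$ of $e^{-c\lambda^2/60}$ yields a Gaussian tail. Since $|M_1(y)-N_1(y)|\le|Y_{0,1}|$, it follows from \eqref{Y} that $\bE\exp(c\sup_yM_1(y)^2)\le C$. Apply Doob's inequality to the submartingale $\exp(c\sup_yM_t(y)^2)$.
\end{proof}

Let $C_B(\bR)$ be the space of bounded continuous functions with the uniform norm, and let $B$ be a standard Brownian motion.

\begin{theorem}\label{clt}
Assume $\ES$ and $\RV$, and let $\varphi$ be an index with $\int\Gamma(\varphi)\de\pi<\infty$. For every initial law, $M_T/\sqrt T$ converges weakly in $C_B(\bR)$, as $T\to\infty$, to $B\circ v$, where
$$
v(y)=\int\one_{\{\varphi\le y\}}\Gamma(\varphi)\,\de\pi .
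$$
\end{theorem}
\begin{proof}
Write $V_T=M_T/\sqrt T$. Suppose first that $\Gamma(\varphi)\le1$ and $X_0\sim\pi$. The finite dimensional laws converge by the ergodic theorem and the martingale central limit theorem. It remains to prove asymptotic equicontinuity for the totally bounded semimetric $|\Phi(y)-\Phi(y')|$, where $\Phi(y)=\pi(\varphi\le y)$.

Fix $h$ and apply Lemma \ref{equi} to the rescaled process. In the original units the cells have endpoints $i\eta\sqrt T$, and $F$ becomes
$$
F_T(z,y)=\int_0^\infty e^{-t}\,\bP_z(Y_{Tt}\le y)\,\de t .
$$
For every $z$ this tends to $\Phi(y)$ uniformly in $y$. Hence, with probability tending to one, $\sup_y|F_T(X_{Tt_k},y)-\Phi(y)|\le\varepsilon/4$ for all $k\le K$. Within a cell, the increments of the rescaled $M_1$ and $N_1$ differ by at most $\eta$. So, with probability at least $1-C\sqrt h-o(1)$,
$$
|V_T(y)-V_T(y')|\le Ch^{1/16}
$$
for all $y,y'$ in the closure of one cell with $|\Phi(y)-\Phi(y')|\le\varepsilon/2$, and moreover $\sup_{t\le T}|Y_t|\le2\sqrt T/h$.

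Now let $y<y'$ lie in the range of $Y$, in different cells, with $\Phi(y')-\Phi(y)\le\delta\le\varepsilon/2$. Compare them with the first and the last endpoints $x\le x'$ of cells in $[y,y']$. The pair $(x,x')$ belongs to a nonrandom set whose size is bounded in terms of $h$ alone, and each pair in this set satisfies $\bE(V_T(x')-V_T(x))^2\le\delta$. Therefore
$$
\lim_{\delta\to0}\limsup_{T\to\infty}\bP\Big(\sup_{|\Phi(y)-\Phi(y')|\le\delta}|V_T(y)-V_T(y')|>Ch^{1/16}\Big)\le C\sqrt h .
$$
Letting $h\to0$ proves the equicontinuity.

For another initial law, write $M_T=M_s+M_{s,T}$. For fixed $s$ the first term is uniformly $o(\sqrt T)$. For large $s$ the law of the second is close in total variation to its stationary version, uniformly in $T$. So the limit is the same.

Finally let $\gamma=1+\Gamma(\varphi)$ be merely integrable, and put $m=\int\gamma\,\de\pi$ and $A_t=\int_0^t\gamma(X_s)\de s$. The process $\tilde X=X\circ A^{-1}$ has coefficients $S/\gamma$ and $\sigma/\sqrt\gamma$, and satisfies $\ES$. A $\pi$-symmetric process time-changed in this way is $\gamma\pi$-symmetric (Chen and Fukushima, 2012, Section 5.2). Thus $\tilde X$ satisfies $\RV$ with the law $\gamma\pi/m$, and $\tilde\Gamma(\varphi)=\Gamma(\varphi)/\gamma\le1$. By the case already proved, $\tilde M_{mT}/\sqrt T\Rightarrow B\circ v$.

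We have $M_T=\tilde M_{A_T}$ and $A_T/T\to m$. By Theorem \ref{dkw} and convergence to equilibrium, the oscillation of $\tilde M$ in uniform norm over $[(m-\delta)T,(m+\delta)T]$ exceeds $\delta^{1/4}\sqrt T$ with probability at most $Ce^{-c/\sqrt\delta}+o(1)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Goodness of fit test}\label{test}
We test $H_0:S=S_0$, where $S_0$ satisfies $\ES$ and $\RV$ with invariant law $\pi_0$. For an index of finite energy, Theorem \ref{clt} gives
$$
\frac{\sup_y|V_T(y)|}{\sqrt{v(\infty)}}\Rightarrow\sup_{0\le t\le1}|B(t)|
$$
under $H_0$. The critical values of Negri and Nishiyama are therefore asymptotically valid in every dimension.

When $d\ge2$ a single index can miss some alternatives. As in regression checks (Escanciano, 2006) we use many projections. We give each its own time interval, which makes their limits independent. In this section and the next, assume $|\sigma(x)^\top\theta|\le\bar\sigma$ for all $x$ and all unit vectors $\theta$.

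Fix a dense sequence $\theta_1,\theta_2,\dots$ in the unit sphere, and let $J_k=[(1-2^{1-k})T,(1-2^{-k})T]$. Put $\bar a=\int a\,\de\pi_0$ and $v_k=\theta_k\cdot\bar a\theta_k$, and let $v_*>0$ be the smallest eigenvalue of $\bar a$. Define
\begin{gather*}
V_T^k(y)=\frac1{\sqrt T}\int_{J_k}\one_{\{\theta_k\cdot X_t\le y\}}\,\theta_k\cdot(\de X_t-S_0(X_t)\de t),\\
\Delta_T=\sup_{k\ge1}\,\sup_{y\in\bR}\frac{|V_T^k(y)|}{\sqrt{v_k}} .
\end{gather*}

\begin{theorem}\label{level}
Let $\sigma$ be bounded and let $S_0$ satisfy $\ES$ and $\RV$. Under $H_0$, for every initial law and every $x>0$,
$$
\lim_{T\to\infty}\bP(\Delta_T\le x)=\Psi(x):=\prod_{k\ge1}\bP\Big(\sup_{0\le t\le1}|B(t)|\le2^{k/2}x\Big).
$$
If $X_0\sim\pi_0$, then also $\bP(\Delta_T>\lambda\bar\sigma/\sqrt{v_*})\le Ce^{-c\lambda^2}$ for all $T,\lambda>0$.
\end{theorem}
\begin{proof}
In the stationary case, Theorem \ref{dkw} applied on $J_k$ gives
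\begin{equation}\label{tail}
\bP\Big(\sup_y|V_T^k(y)|>\lambda\bar\sigma\Big)\le C\exp(-c2^k\lambda^2).
\end{equation}
Summing over $k$ proves the second assertion, which is trivial for $\lambda\le1$.

For any initial law, the processes $V_T^k$ with $k\ge2$ depend only on the path after time $T/2$, whose law approaches the stationary one in total variation. By \eqref{tail}, the contribution of the indices $k>n$ to $\Delta_T$ tends to zero in probability as $T\to\infty$ and then $n\to\infty$. By Theorem \ref{clt}, each $V_T^k$ converges to a time-changed Brownian motion with a continuous clock of total length $2^{-k}v_k$. The intervals $J_k$ do not overlap, so the martingale central limit theorem shows that the convergence is joint, with independent limits. This gives the product formula.
\end{proof}

The distribution function $\Psi$ is continuous and does not depend on $d$, $S_0$ or $\sigma$. Given $\alpha\in(0,1)$, let $\Psi(c_\alpha)=1-\alpha$. The test
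$$
\phi_T^*=\one_{\{\Delta_T>c_\alpha\}}
$$
has asymptotic size $\alpha$ and is asymptotically distribution free.

For stationary Langevin diffusions we have $\bar\sigma=v_*=1$. One larger threshold, depending only on $\alpha$, then bounds the size for all dimensions, potentials and observation times. We have not optimized the constants, and the value given by the proof is too large for practical use.

\section{Consistency of the test}\label{cons}
Let the true drift $S_1$ satisfy $\ES$ and be ergodic with invariant law $\pi_1$. It need not be reversible. We use the following condition.

$\mathcal C$. {\em There is $g\in C_c^\infty(\bR^d)$ such that $\int\nabla g\cdot(S_1-S_0)\,\de\pi_1\ne0$.}

\begin{theorem}\label{power}
In the setting of Theorem \ref{level}, let $S_1$ be as above, with $\int|S_1-S_0|\,\de\pi_1<\infty$. Under $\mathcal C$ we have $\bE_{S_1}\phi_T^*\to1$.

Condition $\mathcal C$ holds whenever $S_1\ne S_0$, $a$ is $C^1$, and $S_i=(2f_i)^{-1}\dv(af_i)$ for $i=0,1$, where $f_i$ is a positive $C^1$ density of $\pi_i$.
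\end{theorem}
\begin{proof}
Put $u=S_1-S_0$ and $A_k(y)=\int\one_{\{\theta_k\cdot x\le y\}}\theta_k\cdot u(x)\,\pi_1(\de x)$. Suppose that all the $A_k$ vanish identically. Then $\int e^{{\rm i}\omega\cdot x}\,\omega\cdot u(x)\,\pi_1(\de x)=0$ for every multiple $\omega$ of some $\theta_k$, and hence for all $\omega\in\bR^d$ by continuity. By Fourier inversion this contradicts $\mathcal C$. So $A_k(y)\ne0$ for some $k$ and $y$. The ergodic theorem gives
$$
V_T^k(y)=\sqrt T\big(2^{-k}A_k(y)+o(1)\big)+O_\bP(1),
$$
and $\Delta_T\to\infty$ in probability.

In the second case $u=\frac12a\nabla\ell$, with $\ell=\log(f_1/f_0)$. If $\mathcal C$ fails, then $\int\nabla g\cdot u\,\de\pi_1=0$ for all $g\in C_c^1$. Take $g(x)=\chi(x/r)\arctan\ell(x)$, where $\chi\in C_c^\infty$ is nonnegative and equal to one near the origin. This gives
$$
\int\chi(x/r)\frac{\Gamma(\ell)}{1+\ell^2}\,\de\pi_1\le\frac{4\sup|\nabla\chi|}r\int|u|\,\de\pi_1 .
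$$
Letting $r\to\infty$ shows that $\nabla\ell=0$, that is, $S_1=S_0$.
\end{proof}

\section{The role of reversibility}\label{role}
An irreversible diffusion can record its own noise in the order of its successive positions, by the binary search familiar from online learning of thresholds.

\begin{theorem}\label{counter}
Let $r:(0,\infty)\to(0,\infty)$ be any function and let $\varphi(x)=x_1$. There are an ergodic diffusion on $\bR^2$, satisfying $\ES$ with $\sigma$ bounded and $\Gamma(\varphi)=1$, and times $T_k\to\infty$, such that for every initial law
$$
\bP\Big(\sup_y|M_{T_k}(y)|>r(T_k)\sqrt{T_k}\Big)\longrightarrow1 .
$$
\end{theorem}
\begin{proof}
Let $X=(Y,Z)$ solve
$$
\de Y_t=\mu(Y_t,Z_t)\de t+\de W^1_t,\qquad\de Z_t=-\sgn(Z_t)\de t+e^{-\max(Y_t,0)}\de W_t^2 .
$$
We take $\mu(y,z)=-y^3$ outside the rectangles $Q_k=[1,2D_k]\times[4k,4k+3]$, $k\ge1$. The number $D_k$ and a bounded drift on $Q_k$ will be chosen below. Condition $\ES$ holds for any such choice. Let $\rho_k$ be the hitting time of the segment $\{1\}\times[4k+\frac32,4k+\frac52]$.

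{\em Step 1: bounds that do not depend on these choices.} Start from a point with $|z|\le1$. With probability at least some $p>0$, the martingale part of $Z$ oscillates by less than $2$ on $[0,1]$. Then $|Z|\le3$ on this interval, and $Y$ solves $\de Y=-Y^3\de t+\de W^1$. The solution of this equation at time $1$ is tight, uniformly in its starting point. So there is a fixed compact set $\mathcal K=[-y_0,y_0]\times[-3,3]$ which contains $X_1$ with probability at least $p/2$.

From $\mathcal K$, by the support theorem, the process reaches the $k$th segment within one more unit of time, without meeting a rectangle earlier, with probability at least some $p_k>0$. The mean time needed to go from $(y,z)$ to $\{|z|\le1\}$ is at most $|z|$. Repeating these attempts, we find that the mean hitting time of $\mathcal K$ is at most $C(1+|z|)$, and the mean of $\rho_k$ is at most $C(1+|z|)/p_k$.

The first bound implies ergodicity (Meyn and Tweedie, 1993). Take $X_0=0$. The second bound provides $T_k\ge k$ with $\bP(\rho_k\le T_k-3)\ge1-1/k$, however the rectangles are completed.

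{\em Step 2: the drift on $Q_k$.} It depends on parameters $n$, $R$, $\delta$, $D=D_k$ and $\nu$. Read $s=4k+1-z$ as a clock, and for $0\le j\le n$ let $\mathcal P_j$ be the set of the $2^j$ points $D+R\sum_{i=1}^j\pm3^{n-i}$. On $Q_k$ put $\mu=\nu\sgn(D-y)$ for $s<0$. For $j=0,\dots,n-1$ put
$$
\mu=\begin{cases}0,& j/n\le s<(j+1)/n-\delta,\\
\nu\sgn(q_{j+1}(y)-y),&(j+1)/n-\delta\le s<(j+1)/n,\end{cases}
$$
where $q_j(y)$ is a point of $\mathcal P_j$ nearest to $y$. Put $\mu=0$ for $s=1$.

Consider the stopping time $\rho=\rho_k+Z_{\rho_k}-4k-1\in[\rho_k+\frac12,\rho_k+\frac32]$. Let $\omega_j$ be the increment of $W^1$ over the window
$$
E_j=[\rho+j/n+\delta/4,\ \rho+(j+1)/n-5\delta/4].
$$
Define $x_0=D$ and $x_{j+1}=x_j+3^{n-j-1}R\sgn\omega_j\in\mathcal P_{j+1}$.

Given $n$, choose successively $R$ large, an auxiliary $\epsilon$ small, $\delta$ small, $D\ge3^{n+1}R$ large and $\nu$ large. The following statements then hold with probability as close to one as we wish.
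\begin{itemize}
\item[(a)] On $[\rho_k,\rho_k+3]$, $W^1$ oscillates by less than $R/4$, and by less than $\epsilon$ on each subinterval of length $2\delta$. Moreover $|\omega_j|>10\epsilon$ for all $j$.
\item[(b)] After $\rho_k$, the process $Y$ reaches $D$ within time $\delta$. The clock differs from $t-\rho$ by less than $\delta/4$ from time $\rho_k$ until time $\rho+1$, or until $Y$ falls back below $D/2$ if this is earlier.
\end{itemize}
For (b), note that the time needed to reach $D$ tends to zero in probability as $\nu\to\infty$, and that the noise coefficient of $Z$ is at most $e^{-D/2}$ while $Y\ge D/2$.

We claim that on this event $|Y-x_j|\le2\epsilon$ at the start of $E_j$, for each $j$. For $j=0$ this holds because, for large $\nu$, the drift has kept $Y$ near $D$. Suppose it holds for $j$. The drift vanishes on $E_j$, so $|Y-x_j|<R/2$ throughout $E_j$. At the end of $E_j$, the difference $Y-x_j$ has the sign of $\omega_j$ and modulus greater than $8\epsilon$. Until $E_{j+1}$ starts, the drift is therefore either zero or directed towards $x_{j+1}$, and it has modulus $\nu$ during an interval of length $\delta/2$. For large $\nu$ this proves the claim for $j+1$. In particular $Y$ stays above $D/2$ until the end of $E_{n-1}$.

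The difference $x_n-x_j$ has the sign of $\omega_j$ and modulus at least $R$. Hence $\one_{\{Y_t\le x_n\}}=\one_{\{\omega_j>0\}}$ on $E_j$, and the windows contribute $\sum_j\omega_j^+$ to $M_{\rho,\rho+1}(x_n)$. For each of the $2^n$ fixed levels in $\mathcal P_n$, the rest of $[\rho,\rho+1]$ contributes a variable with second moment at most $2n\delta$. For small $\delta$ these are all negligible. By the law of large numbers, $n^{-1/2}\sum_j\omega_j^+$ is close to $\bE B(1)^+>1/3$. So for every large $n$ the other parameters can be chosen such that
$$
\bP\Big(\sup_yM_{\rho,\rho+1}(y)\ge\sqrt n/4\Big)\ge1-1/k .
$$

{\em Step 3: conclusion.} With probability at least $1-2/k$, $\sup_y|M_t(y)|$ reaches $\sqrt n/8$ before time $T_k$. Freeze a maximizing level at the first such time. The remaining increment at this level has second moment at most $T_k$. Hence
$$
\bP\Big(\sup_y|M_{T_k}(y)|\ge\sqrt n/8-\sqrt{kT_k}\Big)\ge1-3/k .
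$$
Since $T_k$ was fixed in Step 1, we may choose $n$ so that this threshold exceeds $(r(T_k)+1)\sqrt{T_k}$. This proves the result for $X_0=0$. Other initial laws are treated by discarding an initial segment, as in the proof of Theorem \ref{clt}.
\end{proof}

\section*{References}
{\leftskip5mm

\back Aeckerle-Willems, C., Strauch, C. (2018). Concentration of scalar ergodic diffusions and some statistical implications, arXiv:1807.11331.

\back Barlow, M.T., Yor, M. (1982). Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times, {\sl Journal of Functional Analysis}, {\bf 49}, 198--229.

\back Brutsche, J., Rohde, A. (2022). Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions, arXiv:2203.13776.

\back Chen, Z.-Q., Fukushima, M. (2012). {\sl Symmetric Markov Processes, Time Change, and Boundary Theory}, Princeton University Press.

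\back Deo, N. (2022). Donsker theorems for occupation measures of multi-dimensional periodic diffusions, arXiv:2211.08051.

\back Deroin, B., Kleptsyn, V., Navas, A., Parwani, K. (2013). Symmetric random walks on ${\rm Homeo}^+(\bR)$, {\sl The Annals of Probability}, {\bf 41}, 2066--2089.

\back Dvoretzky, A., Kiefer, J., Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, {\sl The Annals of Mathematical Statistics}, {\bf 27}, 642--669.

\back Escanciano, J.C. (2006). A consistent diagnostic test for regression models using projections, {\sl Econometric Theory}, {\bf 22}, 1030--1051.

\back Gilbarg, D., Trudinger, N.S. (1983). {\sl Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, Berlin.

\back Kleptsyna, M., Kutoyants, Y.A. (2014). On asymptotically distribution free tests with parametric hypothesis for ergodic diffusion processes, {\sl Statistical Inference for Stochastic Processes}, {\bf 17}, 295--319.

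\back Koul, H.L., Stute, W. (1999). Nonparametric model checks for time series, {\sl The Annals of Statistics}, {\bf 27}, 204--236.

\back Krylov, N.V. (1980). {\sl Controlled Diffusion Processes}, Springer, New York.

\back Kutoyants, Y.A. (2010). On the goodness-of-fit testing for ergodic diffusion processes, {\sl Journal of Nonparametric Statistics}, {\bf 22}, 529--543.

\back Lyons, T.J., Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result, {\sl Ast\'erisque}, {\bf 157--158}, 249--271.

\back Masuda, H., Negri, I., Nishiyama, Y. (2011). Goodness-of-fit test for ergodic diffusions by discrete-time observations: an innovation martingale approach, {\sl Journal of Nonparametric Statistics}, {\bf 23}, 237--254.

\back Meyn, S.P., Tweedie, R.L. (1993). Generalized resolvents and Harris recurrence of Markov processes, {\sl Contemporary Mathematics}, {\bf 149}, 227--250.

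\back Naor, A., Peres, Y., Schramm, O., Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, {\sl Duke Mathematical Journal}, {\bf 134}, 165--197.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes, {\sl Annals of the Institute of Statistical Mathematics}, {\bf 61}, 919--928; arXiv:math/0701022.

\back Revuz, D., Yor, M. (1999). {\sl Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin.

\back Rohde, A., Strauch, C. (2010). Uniform central limit theorems for multidimensional diffusions, arXiv:1010.3604.

\back Stroock, D.W., Varadhan, S.R.S. (1979). {\sl Multidimensional Diffusion Processes}, Springer, Berlin.

\back Tsukuda, K., Nishiyama, Y. (2020). Weak convergence of marked empirical processes in a Hilbert space and its applications, {\sl Electronic Journal of Statistics}, {\bf 14}, 3914--3938.

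\back Van der Vaart, A.W., Van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions, {\sl The Annals of Probability}, {\bf 33}, 1422--1451.

}
\end{document}
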